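# OPTIMAL CONVERGENCE RATES PER MESSAGE AND PER BIT FOR LARGE LINEAR SYSTEMS ON TWO PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two processors each hold $n$ rows of a linear system whose block Jacobi matrix has spectral norm at most $\rho<1$. They share random numbers, compute without cost, and exchange $r$ messages of average length $Rn$ bits. For fixed $\rho,r,R$ and $n\to\infty$, the smallest worst-case error attainable by any algorithm is shown to be $\theta^r$, up to factors depending only on $\rho$, where
$$\frac{\theta^{-2}-\rho^2}{\theta^2-\rho^2}=4^R.$$
A quantized two-stage method attains this rate. If the number of messages is unrestricted, then in the same limit accuracy $\varepsilon$ costs $(\log_2(1/\varepsilon)+O_\rho(1))/(1-\rho^2)$ bits per unknown. The corresponding rates are found for two classes of positive definite problems. One of them is the quadratic case of the two-processor minimization problem of Tsitsiklis and Luo. The lower bounds use dense matrices with entries of both signs.

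**Key words.** linear systems, two-stage methods, parallel methods, communication complexity, quantization

**AMS subject classifications.** 65F10, 65Y05, 68Q11

## 1. Introduction and preliminaries.

Szyld and Jones [14] studied how far local work can replace communication in the parallel solution of
$$Ax=b.$$
For monotone $A$, with a regular outer and a weak regular inner splitting, they showed that one outer step with $p$ inner iterations is asymptotically no better than $p$ outer steps with one inner iteration each. In their experiments the number of outer steps levels off as $p$ grows, and they point out that the best $p$ depends on the machine.

In this paper we ask where this trade ends. We allow any amount of inner work and any encoding of the messages, and we charge only for the number of messages and for their length. For two processors and large systems, we determine the best possible rate of convergence as a function of these two costs.

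The closest earlier results concern the minimization of a sum of convex functions of $n$ variables held by different processors. Tsitsiklis and Luo [15] proved that order $n\log(1/\varepsilon)$ bits are needed. Alistarh and Korhonen [1] extended this to randomized algorithms and many processors. Their lower bound does not grow with the condition number $\kappa$, and they leave that dependence open. Arjevani and Shamir [2] proved that order $\sqrt\kappa\log(1/\varepsilon)$ rounds are needed under a span assumption on the iterates, and asked for multiround bounds without it. For quadratics in high dimension, Theorem 4.1 gives the dependence on $\kappa$ with its sharp constant. It also removes the span assumption for messages of $O(n)$ bits.

Other work uses different models. The results of [4], [16] on linear systems involve a number of bits quadratic in the dimension. The lower bounds of [3], [13] count matrix-vector products, whereas our processors may use their blocks in any way. Lin, Kostina, and Hassibi [7] relate bit rate to convergence factor for quantized gradient methods in which one worker holds the whole objective.

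We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\preceq$ for the positive semidefinite order. Let $A$ be real of order $2n$. Processor $k\in\{1,2\}$ holds the $k$th block of $n$ rows of $A$ and $b$, and $k'=3-k$ denotes the other processor. Let $A=M-N$, where $M$ is the block diagonal part, assumed nonsingular, and write
$$J=M^{-1}N=\begin{pmatrix}0&J_1\\ J_2&0\end{pmatrix}.$$
For $0<\rho<1$, let $\mathcal G(\rho)$ be the class of systems with $\|J\|\le\rho$ and $|M^{-1}b|\le1$.

**DEFINITION 1.1.** In a *protocol*, the processors share a random string and send bits one at a time.

(i) The string and the previous bits determine who sends next, or whether to stop.

(ii) Each bit is an arbitrary measurable function of the string, the previous bits, and the sender's data.

(iii) At the end, processor $k$ computes in the same way an approximation $\hat x_k$ to its block of $x$.

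A *message* is a maximal run of bits with the same sender.

Simultaneous exchanges are covered, since $r$ of them can be scheduled as $r+1$ messages.

For $R>0$, let $\theta=\theta(\rho,R)$ be the unique solution in $(\rho,1)$ of
$$\frac{\theta^{-2}-\rho^2}{\theta^2-\rho^2}=4^R. \tag{1}$$
With $d=4^{-R}$ and $\gamma=1-d$, this equation reads
$$\theta^4=\rho^2\gamma\theta^2+d. \tag{2}$$
As $R\to\infty$, $\theta$ tends to the block Jacobi factor $\rho$. Expanding (2) at $R=0$ gives, for fixed $\beta>0$,
$$\lim_{r\to\infty}\theta(\rho,\beta/r)^r=2^{-(1-\rho^2)\beta/2}. \tag{3}$$

In §2 we attain the factor $\theta$ with $Rn$ bits per message. In §3 we prove that no protocol does better. Positive definite systems and more processors are treated in §4. Throughout, $n\to\infty$ through even values with all other parameters fixed.

## 2. A quantized two-stage method.

We use two known devices: random spherical codes [11], and carrying the quantization error forward to later steps [12], [7].

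To quantize $e\in\mathbb R^n$, the processors draw $\lfloor2^{Rn-\sqrt n}\rfloor$ fresh independent uniform unit vectors from the shared string. The sender transmits the index of the vector $w$ closest to $e$, and the number $|e|$ rounded to a multiple $t$ of $1/n$. Put $\mathcal Q(e)=\sqrt\gamma\,t\,w$. The method is as follows.

> Set $\hat x=0$. Processor $k$ computes $e_k=M_k^{-1}b_k$.
>
> For $j=0,\dots,r-1$, with $k=1,2,1,2,\dots$ in turn:
>
> 1. Processor $k$ sends $g=\mathcal Q(e_k)$ and sets $e_k\leftarrow e_k-g$.
> 2. Both processors set $\hat x_k\leftarrow\hat x_k+g$.
> 3. Processor $k'$ sets $e_{k'}\leftarrow e_{k'}+J_{k'}g$.

The relation $e=M^{-1}(b-A\hat x)$ holds after every pass through the loop. Step 3 requires a solve with $M_{k'}$, which is the inner stage. We take it to be exact. Inner iterations with error $o(1)$ would not change the proof below.

**THEOREM 2.1.** *Fix $\rho$, $r$, and $R$. For all large $n$, the method uses $r$ messages of at most $Rn$ bits each, and on every system in $\mathcal G(\rho)$,*
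$$\big(\mathbb E|\hat x-x|^2\big)^{1/2}\le \frac{7\,\theta^r}{\rho^3(1-\rho)^2}.$$
*For fixed $\beta>0$, the choice $R=\beta/r$ with $r$ large enough uses at most $\beta n$ bits and gives the same bound with $2^{-(1-\rho^2)\beta/2}$ in place of $\theta^r$.*

*Proof.* All residuals are bounded in terms of $r$, so $t$ takes $O(\log n)$ bits and the messages have the stated length.

For $0<s<1$, the cap $\{w:w_1\ge s\}$ of the unit sphere has measure $(1-s^2)^{n/2+o(n)}$. Hence the cosine between $e_k$ and the chosen vector tends to $\sqrt\gamma$ in probability. By rotational symmetry,
$$g=\gamma e_k+\sqrt{\gamma d}\,\zeta+o(1)\quad\text{in }L^2,$$
where, given the past, $\zeta$ is uniform on the sphere of radius $|e_k|$ in $e_k^\perp$. In particular, $\zeta$ has conditional mean zero and $\mathbb E\zeta\zeta^T\preceq \mathbb E|e_k|^2I/(n-1)$.

By linearity, $e=u+v+o(1)$. Here $u$ is deterministic and starts at $M^{-1}b$, while $v$ has mean zero and starts at zero. Their updates are
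$$
\begin{aligned}
(u_k,u_{k'})&\mapsto\big(du_k,\;u_{k'}+\gamma J_{k'}u_k\big),\\
(v_k,v_{k'})&\mapsto\big(dv_k-\sqrt{\gamma d}\,\zeta,\;v_{k'}+J_{k'}(\gamma v_k+\sqrt{\gamma d}\,\zeta)\big).
\end{aligned}
$$

Let $p_j$ be the norm of the sender's block of $u$ before pass $j$. Then $p_0\le1$, $p_1\le2$, and $p_{j+1}\le\rho\gamma p_j+dp_{j-1}$. Put $\lambda=\gamma\rho/\theta+d/\theta^2$. By (2), $\gamma(\rho/\theta)^2+d\theta^{-4}=1$, so
$$1-\lambda^2=\gamma d\,(\theta^{-2}-\rho/\theta)^2\ge\gamma d(1-\rho)^2.$$
Induction gives $p_j\le2\theta^{j-1}\lambda^{\lfloor j/2\rfloor}$. Therefore
$$\gamma d\sum_j p_j^2\theta^{-2j}\le\frac{8}{\theta^2(1-\rho)^2}. \tag{4}$$

Suppose that $n\,\mathbb Evv^T\preceq\operatorname{diag}(s_1I,s_2I)+o(1)I$ before pass $j$. Then $n\,\mathbb E\zeta\zeta^T\preceq(s_k+p_j^2+o(1))I$. Since $v$ and $\zeta$ are uncorrelated, we may replace both covariances by these upper bounds.

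If $v_k$ and $\zeta$ both have covariance $s_kI/n$, the vectors $dv_k-\sqrt{\gamma d}\,\zeta$ and $\gamma v_k+\sqrt{\gamma d}\,\zeta$ are uncorrelated, with covariances $ds_kI/n$ and $\gamma s_kI/n$. The remaining covariance $p_j^2I/n$ of $\zeta$ contributes at most $2\gamma dp_j^2I/n$. So the bound holds after the pass with
$$(s_k,s_{k'})\mapsto(ds_k,\;s_{k'}+\rho^2\gamma s_k)+2\gamma dp_j^2(1,1).$$

Let $W_j=s_k+\theta^{-2}s_{k'}$, where $k$ is the sender in pass $j$. By (2),
$$W_0=0,\qquad W_{j+1}\le\theta^2W_j+4\theta^{-2}\gamma dp_j^2.$$
Now (4) gives $W_r\le32\,\theta^{2r}\rho^{-6}(1-\rho)^{-2}$. At the end we also have $|u|^2\le p_r^2+p_{r-1}^2\le8\theta^{2r}\rho^{-4}$. Hence
$$\mathbb E|e|^2\le40\,\theta^{2r}\rho^{-6}(1-\rho)^{-2}+o(1),$$
uniformly on $\mathcal G(\rho)$. Since $|\hat x-x|\le|e|/(1-\rho)$, the first assertion follows. The second follows from (3). □

## 3. A comparison with all other methods.

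A *random reflection* is a matrix $X=O\operatorname{diag}(I_{n/2},-I_{n/2})O^T$, where $O$ is Haar distributed in $SO(n)$. Thus $X=X^T=X^{-1}$ and $\mathbb EX=0$. Let $X_1,X_2$ be independent random reflections, and fix $f\in\mathbb R^n$ with $|f|^2=1/2$. The lower bounds are proved for the system
$$x_1=\rho X_1x_2+f,\qquad x_2=\rho X_2x_1+f, \tag{5}$$
which belongs to $\mathcal G(\rho)$.

The idea is to follow the solution of (5) with each $X_k$ replaced by its mean given the bits sent so far. At this point each of the two equations has a residual variance. We show that a processor can remove variance from its own equation only by adding $\rho^2$ times as much to the other one. We also show that reducing a variance by a given factor has a definite cost in bits, when costs are summed over the whole protocol.

### 3.1. Three lemmas.

For a subspace $V$, let $X_V$ be the compression of $X$ to $V$, and put
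$$H(X,V)=-\ln\det(I-X_V^2)\ge0.$$

**LEMMA 3.1.** *Let $X$ be symmetric and orthogonal, let $0\ne y\in V\subseteq V'$, and suppose that $\|X_{V'}\|<1$. Then*
$$H(X,V')-H(X,V)\ge2\ln\frac{\operatorname{dist}(Xy,V)^2}{\operatorname{dist}(Xy,V')^2}.$$

*Proof.* We may assume $V\ne V'$. Write
$$X_{V'}=\begin{pmatrix}Z&F^T\\F&E\end{pmatrix},\qquad Z=X_V.$$
The Schur complements $S_\pm=I\pm E-F(I\pm Z)^{-1}F^T$ are positive definite, and the left side of the inequality equals $-\ln(\det S_+\det S_-)$. Their average is $S=I-F(I-Z^2)^{-1}F^T\preceq I$. Concavity of $\ln\det$ gives
$$\det S_+\det S_-\le(\det S)^2\le\lambda_{\min}(S)^2\le\Big(1-\frac{|Fy|^2}{y^T(I-Z^2)y}\Big)^2.$$
Since $|Xy|=|y|$, we have $y^T(I-Z^2)y=\operatorname{dist}(Xy,V)^2$. Subtracting $|Fy|^2$ from this number gives $\operatorname{dist}(Xy,V')^2$. □

The next lemma collects two consequences of standard facts.

**LEMMA 3.2.** *Let $X$ be a random reflection.*

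(i) *There is an absolute constant $C$ such that every event $\mathcal A$ of positive probability satisfies*
$$\|\mathbb E[X\mid\mathcal A]\|_F^2\le \frac Cn\ln\frac1{\Pr(\mathcal A)}.$$

(ii) *For fixed $h$ and large $n$, every fixed subspace $V$ of dimension at most $h$ satisfies*
$$\mathbb E\exp\big((n/4-h)H(X,V)\big)\le n^{C_h}.$$

*Proof.* The function $\langle\Lambda,X\rangle=\operatorname{tr}(\Lambda^TX)$ is $2\|\Lambda\|_F$-Lipschitz in $O$. Concentration on $SO(n)$ [8, Chap. 5] gives $\ln\mathbb Ee^{\langle\Lambda,X\rangle}\le C'\|\Lambda\|_F^2/n$. By Jensen's inequality,
$$\langle\Lambda,\mathbb E[X\mid\mathcal A]\rangle\le\ln(1/\Pr(\mathcal A))+C'\|\Lambda\|_F^2/n.$$
Optimizing over $\Lambda$ proves (i).

If $\dim V=j\ge1$, then $(I+X_V)/2$ has the matrix beta distribution with parameters $(n/4,n/4)$ [9, §3.3]. That is, $X_V$ has density proportional to $\det(I-Z^2)^{n/4-(j+1)/2}$ on the symmetric matrices with $\|Z\|<1$. Restriction to $\|Z\|_F\le n^{-1/2}$ shows that the normalizing integral is at least a fixed negative power of $n$. After multiplication by $e^{(n/4-h)H}$, the unnormalized density is at most one. This proves (ii). □

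Consider now pairs $(a_1,a_2)$ of positive numbers. A *move* chooses $k$ and $0\le\alpha<a_k$, and makes the replacement
$$(a_k,a_{k'})\mapsto(a_k-\alpha,\;a_{k'}+\rho^2\alpha).$$
Its *cost* is $-\ln(1-\alpha/a_k)$.

**LEMMA 3.3.** *Start from $a_1=a_2=a$. After at most $r$ moves of total cost at most $rR\ln4$,*
$$\max(a_1,a_2)\ge a\,\theta^{2r}.$$
*After any finite number of moves of total cost at most $\beta\ln4$,*
$$\max(a_1,a_2)\ge a\,2^{-(1-\rho^2)\beta}.$$

*Proof.* Put $u_k=a_k+\rho^2a_{k'}$ and $w=\ln(u_2/u_1)$, so that $|w|<\ln\rho^{-2}$. A move with index $k$ leaves $u_{k'}$ unchanged and decreases $\ln u_k$ by some $\ell\ge0$. Thus $w$ traverses an interval of length $\ell$, to the right if $k=1$ and to the left if $k=2$.

Let $\varphi(s)=1/(1-\rho^2e^s)$. Since $(1-\rho^4)a_k=u_k-\rho^2u_{k'}$, the cost is the integral over that interval of $\varphi(s)$ if $k=1$, and of $\varphi(-s)$ if $k=2$.

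Split $\varphi$ into its even and odd parts $\varphi_e$ and $\varphi_o$. The contributions of $\varphi_o$ telescope to $\int_0^{w_{\rm final}}\varphi_o$, which is nonnegative because $\varphi$ is increasing. The function $\varphi_e$ is even and convex, so its integral over an interval of length $\ell$ is at least
$$\chi(\ell)=\int_{-\ell/2}^{\ell/2}\varphi_e(s)\,ds=\ln\frac{e^{\ell/2}-\rho^2}{e^{-\ell/2}-\rho^2}.$$
The function $\chi$ is increasing and strictly convex, and $\chi(\ell)\ge\ell/(1-\rho^2)$. By (1), $\chi(4\ln(1/\theta))=R\ln4$.

Hence the sum of the lengths is at most $4r\ln(1/\theta)$ in the first case, by Jensen's inequality. In the second case it is at most $(1-\rho^2)\beta\ln4$. This sum is the total decrease of $\ln(u_1u_2)$. Initially $u_k=(1+\rho^2)a$, and always $u_k\le(1+\rho^2)\max(a_1,a_2)$. Both assertions follow. □

### 3.2. The lower bound.

We can now prove the main result.

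**THEOREM 3.4.** *Fix $0<\rho<1$ and put $c=\rho^4(1-\rho)/9$. For each even $n$, run an arbitrary protocol on the random system* (5).

(a) *If the protocols use at most $r$ messages and $rRn$ bits, with $r$ and $R$ fixed, then*
$$\Pr\big(|\hat x-x|\le c\,\theta^r\big)\to0.$$

(b) *If they use at most $\beta n$ bits, with $\beta$ fixed, and any number of messages, then*
$$\Pr\big(|\hat x-x|\le c\,2^{-(1-\rho^2)\beta/2}\big)\to0.$$

*Proof.* In case (a), put $\beta=rR$ and $\Theta=\theta^{2r}$. In case (b), put $\Theta=2^{-(1-\rho^2)\beta}$. Let $\varepsilon=c\sqrt\Theta$, and call an input *successful* if $|\hat x-x|\le\varepsilon$.

Suppose that the success probability is at least $p>0$ along a subsequence. By fixing the shared string, we may assume that the protocols are deterministic. The inputs producing a given history then form a product set. Hence $X_1$ and $X_2$ are independent given the history, and a bit changes only the conditional law of its sender's matrix. Histories of probability zero are ignored.

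At any time, let $\bar X_k$ be the conditional mean of $X_k$. Let $y=(y_1,y_2)$ solve (5) with $\bar X_k$ in place of $X_k$, so that $|y|\le1/(1-\rho)$. Define
$$a_k=|y_{k'}|^2-|\bar X_ky_{k'}|^2=\mathbb E\big[\,|(X_k-\bar X_k)y_{k'}|^2\;\big|\;\text{history}\big]. \tag{6}$$
Initially $a_1=a_2=1/2$.

*Step 1. Success forces small variances.* Fix a complete history $\pi$, with conditional success probability $p_\pi$. Take conditionally independent copies $X_1',X_2'$ of $X_1,X_2$. By two applications of the Cauchy–Schwarz inequality, all four pairs in $\{X_1,X_1'\}\times\{X_2,X_2'\}$ are successful with probability at least $p_\pi^4$.

We can therefore fix a successful pair $(X_1',X_2')$ such that, among inputs with history $\pi$, the sets
$$\mathcal A_1=\{X_1:(X_1,X_2')\text{ is successful}\},\qquad \mathcal A_2=\{X_2:(X_1',X_2)\text{ is successful}\}$$
satisfy $\Pr(\mathcal A_1\times\mathcal A_2\mid\pi)\ge p_\pi^4$. Let $z$ solve (5) for $(X_1',X_2')$.

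Let $X_1\in\mathcal A_1$, and let $x$ solve (5) for $(X_1,X_2')$. Processor 2 gives the same output on these two inputs, so $|x_2-z_2|\le2\varepsilon$. Since $x_2-z_2=\rho X_2'(x_1-z_1)$, we also have $|x_1-z_1|\le2\varepsilon/\rho$. Together with the symmetric argument, this gives
$$|z_k-\rho X_kz_{k'}-f|\le4\varepsilon/\rho\qquad(X_k\in\mathcal A_k). \tag{7}$$

Append two bits, by which each processor says whether $X_k\in\mathcal A_k$. The event $\mathcal E$ that both say yes has probability at least $p^4$. On $\mathcal E$, (7) holds conditionally almost surely, and hence also for $\bar X_k$. Thus $|y-z|\le4\sqrt2\,\varepsilon/(\rho(1-\rho))$, and
$$\sqrt{a_k}\le|y-z|+\frac{4\varepsilon}{\rho^2}\le\frac{6\varepsilon}{\rho^2(1-\rho)}.$$
So at the end of the protocol,
$$\max(a_1,a_2)\le\tfrac49\rho^4\Theta\quad\text{on }\mathcal E. \tag{8}$$
This argument remains valid if the history is refined, as we do next.

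*Step 2. Removing directions of large variance.* Following conditional means as martingales, and revealing linear functionals of large variance, is a technique of Girish, Sinha, Tal, and Wu [5]. We use the following version.

After each bit, its sender $k$ checks whether some $\Lambda$ with $\|\Lambda\|_F=1$ has
$$\operatorname{Var}\big(\langle\Lambda,X_k\rangle\mid\text{history}\big)>n^{-1/2}.$$
If so, it announces $\langle\Lambda,X_k\rangle$ rounded to a multiple of $1/n$, and repeats the check. The choice of $\Lambda$ depends only on the history, so an announcement takes $O(\log n)$ bits. We count a bit together with the announcements following it as one *time step*.

Let $\nu$ be the total number of announcements, and let $\Sigma$ be the expected final value of $\|\bar X_1\|_F^2+\|\bar X_2\|_F^2$. The means are martingales. Each announcement increases the conditional expectation of $\|\bar X_k\|_F^2$ by at least $n^{-1/2}-n^{-2}$. Hence $\mathbb E\nu\le2\sqrt n\,\Sigma$. As $\Sigma\le2n$, the extended protocol terminates almost surely.

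The entropy of the complete history is at most its expected length. Lemma 3.2(i) therefore gives
$$\Sigma\le\frac Cn\big(\beta n+2+\mathbb E\nu\cdot O(\log n)\big).$$
It follows that $\Sigma=O(1)$ and $\mathbb E\nu=O(\sqrt n)$. With probability $1-o(1)$, the history has at most $\beta n+n^{2/3}$ bits.

Initially, and after every time step, both conditional covariances have norm at most $n^{-1/2}$. Thus, for any matrix $G$ and vector $v$ determined by the history at that time,
$$\mathbb E\big[\,|G(X_k-\bar X_k)v|^2\;\big|\;\text{history}\big]\le n^{-1/2}\|G\|_F^2|v|^2. \tag{9}$$
By Jensen's inequality, (9) also holds with $X_k$ replaced by its conditional mean at a later stopping time.

*Step 3. The variances follow the moves of Lemma 3.3.* We divide the protocol into a bounded number of phases by stopping times $0=\tau_0\le\dots\le\tau_L$.

In case (a), the phases are the messages, $L=r+2$, and we put $\delta=0$.

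In case (b), fix $\delta>0$ and let $L=\lceil\delta^{-3}\rceil$. A phase ends as soon as one of the means has moved by more than $\delta$ in Frobenius norm since the phase began, or when the protocol ends. By orthogonality of martingale increments, the protocol is unfinished at $\tau_L$ with probability at most $\Sigma/(L\delta^2)\le\Sigma\delta$.

Phases after the end of the protocol are empty. A superscript $l$ denotes the value at $\tau_l$. Put
$$\Delta_k^l=\bar X_k^{l+1}-\bar X_k^l,\qquad \alpha_k^l=|\Delta_k^ly_{k'}^l|^2.$$
A time step changes only one of the means. So in both cases
$$\min_k\|\Delta_k^l\|_F\le\delta,\qquad\sum_{k,l}\mathbb E\|\Delta_k^l\|_F^2\le\Sigma. \tag{10}$$
We claim that
$$\mathbb E\max_{k,\;l\le L}\Big|a_k^l-\tfrac12+\sum_{j<l}(\alpha_k^j-\rho^2\alpha_{k'}^j)\Big|\le C\delta+o(1), \tag{11}$$
where $C$ depends only on $\rho$ and $\beta$.

Fix a phase and drop its superscript. Formula (6) defines $a_k$ as a function of the pair of contractions $(\bar X_1,\bar X_2)$. Its derivatives up to order three are bounded in terms of $\rho$ alone.

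First change only $\bar X_1$, by $\Delta_1$, and put $g=\Delta_1y_2$. By (9) and $\Sigma=O(1)$, the quantities
$$\bar X_2g,\qquad y_1^Tg,\qquad(\bar X_1y_2)^Tg$$
are $o(1)$ in $L^2$. The vector $(y_1+\rho g,\,y_2)$ satisfies the new first equation exactly, and the second up to $\rho^2\bar X_2g$. It is therefore within $o(1)$ of the new solution. Substitution in (6) shows that $(a_1,a_2)$ changes by $(-\alpha_1,\rho^2\alpha_1)+o(1)$. Likewise, changing only $\bar X_2$ changes $(a_1,a_2)$ by $(\rho^2\alpha_2,-\alpha_2)+o(1)$.

The actual change of $a_k$ is the sum of these two changes and a mixed difference. By Taylor's theorem, the mixed difference is
$$\partial_1\partial_2a_k[\Delta_1,\Delta_2]+O\big(\|\Delta_1\|_F\|\Delta_2\|_F(\|\Delta_1\|_F+\|\Delta_2\|_F)\big).$$
By (10), the remainders have total expectation $O(\delta\Sigma)$. Conditional independence at $\tau_{l+1}$ gives
$$\Delta_1^l\otimes\Delta_2^l=\mathbb E\big[(X_1-\bar X_1^l)\otimes(X_2-\bar X_2^l)\;\big|\;\text{history at }\tau_{l+1}\big].$$
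Conditional independence at $\tau_l$ shows that this has mean zero given the history at $\tau_l$. Hence the bilinear terms are martingale differences. By (10), their variances sum to $O(\delta^2\Sigma)$. Doob's inequality now proves (11), since the number of $o(1)$ terms does not depend on $n$.

*Step 4. The moves must be paid for in bits.* Put $\eta=\rho^4\Theta/60$. Let $V_k^l$ be the span of the vectors
$$y_{k'}^j,\quad\bar X_k^jy_{k'}^j\quad(j\le l),\qquad\bar X_k^{j+1}y_{k'}^j\quad(j<l).$$
These spaces increase with $l$, are determined at $\tau_l$, and have dimension at most $h=3L+2$.

Let $v=y_{k'}^l$ and $i\in\{l,l+1\}$. The space $V_k^i$ contains $\bar X_k^iv$. By (9), the projection of $(X_k-\bar X_k^i)v$ on this space is $o(1)$. Hence
$$\operatorname{dist}(X_kv,V_k^i)^2=|v|^2-|\bar X_k^iv|^2+o(1).$$
Since (9) also gives $(\bar X_k^lv)^T\Delta_k^lv=o(1)$, we obtain, in probability,
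$$\operatorname{dist}(X_kv,V_k^l)^2=a_k^l+o(1),\qquad \operatorname{dist}(X_kv,V_k^{l+1})^2=a_k^l-\alpha_k^l+o(1).$$
In particular, $\alpha_k^l\le a_k^l+\eta/2$ with probability $1-o(1)$.

There are countably many histories, so by Lemma 3.2(ii) all the compressions have norm less than one almost surely. Apply Lemma 3.1 to each phase with $v\ne0$. Phases with $v=0$ contribute nothing below. Adding $\eta$ to both squared distances can only decrease their ratio. Summation gives, with probability $1-o(1)$,
$$2\sum_{k,\;l<L}-\ln\Big(1-\frac{\alpha_k^l}{a_k^l+\eta}\Big)\le H(X_1,V_1^L)+H(X_2,V_2^L)+o(1). \tag{12}$$

Each complete history specifies two fixed subspaces. For fixed subspaces, Lemma 3.2(ii) and the independence of $X_1$ and $X_2$ give
$$\Pr\big(H(X_1,V_1)+H(X_2,V_2)\ge t\big)\le n^{2C_h}e^{-(n/4-h)t}.$$
Take a union bound over the complete histories of length at most $\beta n+n^{2/3}$. With probability $1-o(1)$, the right side of (12) is then at most $4\beta\ln2+o(1)$. Therefore
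$$\sum_{k,\;l<L}-\ln\Big(1-\frac{\alpha_k^l}{a_k^l+\eta}\Big)\le\beta\ln4+o(1). \tag{13}$$

*Step 5. Conclusion.* Define
$$\tilde a_k^l=\tfrac12+2\eta-\sum_{j<l}(\alpha_k^j-\rho^2\alpha_{k'}^j).$$
By (11), except with probability $C\delta/\eta+o(1)$,
$$a_k^l+\eta\le\tilde a_k^l\le a_k^l+3\eta\quad\text{for all }k,l. \tag{14}$$
In case (b), choose $\delta$ so small that $C\delta/\eta+\Sigma\delta<p^4/2$. In either case, for large $n$ there is an outcome in $\mathcal E$ for which the protocol has ended by $\tau_L$ and the conclusions of Step 4 and (14) all hold.

For this outcome, $\tilde a^{l+1}$ is obtained from $\tilde a^l$ by a move with index 1 and amount $\alpha_1^l$, followed by a move with index 2 and amount $\alpha_2^l$. The first move can only lower the cost of the second. By (13) and (14), the total cost is at most $\beta\ln4+o(1)$.

In case (a), there are at most $r+2$ nontrivial moves, and their cost is at most $(r+2)R\ln4$ for large $n$. Lemma 3.3 gives
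$$\max_k\tilde a_k^L\ge\tfrac12\theta^{2r+4}\ge\tfrac12\rho^4\Theta.$$
In case (b), it gives $\max_k\tilde a_k^L\ge\frac12\Theta-o(1)$, which is also at least $\frac12\rho^4\Theta$ for large $n$. But (8) and (14) imply
$$\max_k\tilde a_k^L\le\big(\tfrac49+\tfrac1{20}\big)\rho^4\Theta<\tfrac12\rho^4\Theta.$$
This contradiction completes the proof. □

Theorems 2.1 and 3.4(b), together with Markov's inequality, give the following.

**COROLLARY 3.5.** *Fix $\rho,\varepsilon\in(0,1)$. Let $m(n)$ be the least number of bits with which a protocol achieves $|\hat x-x|\le\varepsilon$ with probability at least $2/3$ on every system in $\mathcal G(\rho)$. As $n\to\infty$ through even values, both the lower and the upper limit of $m(n)/(2n)$ are of the form*
$$\frac{\log_2(1/\varepsilon)+O\big(\log\frac1{\rho(1-\rho)}\big)}{1-\rho^2},$$
*with an absolute implied constant.*

### 3.3. Practical considerations.

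Table 1 evaluates (1) for $\rho=0.9$. In the limit considered here, no method can lower one entry of a column without raising the other.

**TABLE 1.** *Asymptotic cost of one decimal digit for $\rho=0.9$.*

| $R$ | $\to0$ | $1/2$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Messages | $\infty$ | 72.0 | 39.1 | 25.4 | 22.1 | 21.9 |
| Bits divided by $n$ | 35.0 | 36.0 | 39.1 | 50.8 | 88.3 | $\infty$ |

With four bits per transmitted component, the number of messages is already within about one percent of its minimum.

Suppose that a message of $Rn$ bits takes time proportional to $t_0+R$, where $t_0>0$ represents latency. The best time per digit is then proportional to the minimum over $R$ of $(t_0+R)/\ln(1/\theta)$. The minimizer is unique, by the strict convexity of $\chi$ in Lemma 3.3. It plays the role of the machine-dependent number of inner iterations in [14], with the comparison now made among all protocols.

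## 4. The effect of symmetry and of more processors.

Consider two positive definite problems.

**Problem S.** The matrix $A=M-N$ is symmetric and distributed by rows, with $M\succeq I$, $\|N\|\le\rho$, and $|b|\le1$. Each processor outputs its own block. The error is measured by $|b-A\hat x|$. Put
$$q=\frac{\rho}{1+\sqrt{1-\rho^2}}.$$

**Problem Q.** Processor $k$ holds a symmetric matrix $A_k$ of order $n$, with $I\preceq A_k\preceq\kappa I$ and $\kappa>1$, and a vector $b_k$ with $|b_k|\le1$. Both processors must approximate, in the Euclidean norm, the solution of $(A_1+A_2)x=b_1+b_2$. Put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Problem Q is the interface problem for two substructures. It is also the minimization of a sum of two strongly convex quadratics. In both problems, $q$ is the Chebyshev convergence factor [6].

**THEOREM 4.1.** *Theorems 2.1 and 3.4 hold for Problems S and Q, for a suitable method and a suitable distribution of inputs, with $q$ in place of $\rho$. The constant factors are replaced by positive constants which, together with their reciprocals, are bounded by a fixed power of $1/(q(1-q))$.*

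*Proof.* Both reductions use the Cayley transform, as in the method of Peaceman and Rachford [10]. Right-hand sides are rescaled by a constant where necessary.

For Problem Q, put $s=\sqrt\kappa$ and $J_k=(sI-A_k)(sI+A_k)^{-1}$, so that $\|J_k\|\le q$. The vectors $w_k=(sI-A_k)x+b_k$ satisfy $w_{k'}+b_k=(sI+A_k)x$. Hence
$$w_k=J_kw_{k'}+(I+J_k)b_k,\qquad x=(w_1+w_2)/(2s).$$
The method of §2 gives both processors the whole approximation to $w$. This proves the upper bound.

For the lower bound, let $A_k$ equal $1$ and $\kappa$ on the $+1$ and $-1$ eigenspaces of $X_k$, respectively, and let $b_k=f/2$. Then $J_k=qX_k$, and the vectors $(sI-A_k)x+f$ solve (5) with $q$ in place of $\rho$. Processor $k$ can approximate its vector from its approximation to $x$, so Theorem 3.4 applies.

For Problem S, both processors know $N$, by symmetry. Put
$$S=(I-N^2)^{1/2},\qquad Q=N(I+S)^{-1},\qquad B=S^{-1/2}(M-I)S^{-1/2}.$$
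The matrices $S$ and $B\succeq0$ are block diagonal. The matrix $Q$ has zero diagonal blocks, commutes with $S$, and has norm at most $q$. From $N=(I+S)Q$ and $NQ=I-S$ we get
$$A(I+Q)=S^{1/2}\big[(I+B)-(I-B)Q\big]S^{1/2}.$$
Thus $x=(I+Q)S^{-1/2}w$, where
$$w=(I+B)^{-1}(I-B)Qw+(I+B)^{-1}S^{-1/2}b. \tag{15}$$
The iteration matrix in (15) has norm at most $q$, and each processor knows its block row. The method of §2 therefore gives both processors an approximation $\tilde x$ to $x$. They output $\hat x=M^{-1}(b+N\tilde x)$. Its residual is $N(\hat x-\tilde x)$, which has norm at most $2|\tilde x-x|$.

For the lower bound, take $N=\rho\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, so that $S=sI$ with $s=\sqrt{1-\rho^2}$. Choose
$$M_k=I+st(I-X_k),\qquad b_k=\frac{2q\sqrt s}{1+q}\,f.$$
As $t\to\infty$, we have $(I+B_k)^{-1}\to(I+X_k)/2$, uniformly in $n$ and $X_k$. By (15), the vectors $w_k+f/(1+q)$ tend uniformly to the solution of (5) with $q$ in place of $\rho$.

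If $|b-A\hat x|\le\varepsilon$, then $|\hat x-x|\le\varepsilon/(1-\rho)$. Moreover, $(M_k\hat x_k-b_k)/\rho$ is within $\varepsilon/\rho$ of $\hat x_{k'}$. Each processor can therefore compute all of $x$, and hence $w$, with error $O(\varepsilon)$ independently of $t$. Take $t$ large and apply Theorem 3.4.

All factors lost in these reductions are bounded by fixed powers of $1/(q(1-q))$. □

Letting first $n\to\infty$ and then $\varepsilon\to0$, we find that the number of bits necessary and sufficient for Problem S, with success probability $2/3$, is asymptotic to
$$\Big(1+\frac1{\sqrt{1-\rho^2}}\Big)\,n\log_2\frac1\varepsilon.$$
For Problem Q it is asymptotic to
$$\frac{(\sqrt\kappa+1)^2}{2\sqrt\kappa}\;n\log_2\frac1\varepsilon.$$

The cost per unknown in Corollary 3.5 also holds for more processors, if each bit is broadcast and counted once.

**THEOREM 4.2.** *Fix an even number $K$ of processors, each holding $n$ rows and communicating by broadcast. Let $M$ be the corresponding block diagonal part of $A$, and assume $\|M^{-1}N\|\le\rho$ and $|M^{-1}b|\le1$. Then Corollary 3.5 holds with $Kn$ in place of $2n$, and with an implied constant depending on $K$.*

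*Proof.* For the lower bound, distribute each half of a system (5) of order $Kn$ among $K/2$ processors. Two processors can simulate the two groups.

For the upper bound, let all processors broadcast $g_k=\mathcal Q(e_k)$ in each round, and set $\hat x\leftarrow\hat x+g$ and $e\leftarrow e-g+Jg$. Decompose $e=u+v+o(1)$ as in Theorem 2.1. Put $\lambda=d+\rho\gamma$ and $\mu=d+\rho^2\gamma$. After $j$ rounds, $|u|\le\lambda^j$. The same covariance computation gives $n\,\mathbb Evv^T\preceq(s_j+o(1))I$, where
$$s_0=0,\qquad s_{j+1}=\mu s_j+4\gamma d\lambda^{2j}.$$
Since $\mu-\lambda^2=\gamma d(1-\rho)^2$, we obtain
$$\mathbb E|e|^2\le\big(1+4K(1-\rho)^{-2}\big)\mu^r+o(1)$$
after $r$ rounds. With $\beta=rR$ bits per unknown held fixed, $\mu^{r/2}\to2^{-(1-\rho^2)\beta}$ as $r\to\infty$. □

## 5. Concluding remarks.

For three classes of large systems on two processors, we have found the best convergence factor attainable with a given number of messages and bits. A two-stage method with one local solve per message attains it, after a change of variables in the symmetric cases. Further local work cannot improve the worst-case rate.

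The dimension tends to infinity first in all our results, and we make no claim when the number of bits is comparable with $n^2$. For more than two processors we have determined only the cost in bits, and only for even $K$ with broadcast. Finally, the upper bounds apply to M-matrices satisfying the stated norm conditions, but the matrices used in the lower bounds are not M-matrices. Whether that sign pattern permits a better rate remains open.
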